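# Unequal timing of parallel inhibitory loops permits chaos in a neural field model of the thalamus and basal ganglia

Claude

*Autonomous unpublished manuscript*

## Abstract

In the corticothalamic-basal ganglia (CTBG) model of Müller, van Albada, Kim and Robinson, the reticular nucleus and the basal ganglia inhibit the thalamic relay nuclei along parallel pathways. The nonlinear, spatially uniform equations of the two circuits formed by these pathways are analyzed here. If the pathways have equal loop delays and equal synaptodendritic rates, every recurrent solution of either circuit is steady or periodic, whatever the connection strengths and thresholds. The main result is a converse. Suppose that the loop delays, or the slowest decay rates of the pathways, differ by any amount. Then, for a nonempty open set of connection strengths and thresholds, the relay nuclei can fire bursts whose successive intervals are short or long according to any prescribed binary sequence. For the circuit that does not involve the cortex, with a common ratio of rise to decay rates, chaos is therefore possible exactly when the two timings differ. The chaotic solutions persist in the five-population model when its other connections are weak, and the result applies to its nominal delays and rates. The proof is analytic and uses strong coupling in the two loops. It does not show that the chaotic set is attracting or that it occurs at physiological connection strengths.

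## 1. Introduction

Delayed inhibition of the thalamus is a leading explanation for the rhythms of absence epilepsy and Parkinson's disease. In neural field models it reaches the specific relay nuclei (SRN) through the thalamic reticular nucleus (TRN) (Robinson et al., 2002; Breakspear et al., 2006) and through the basal ganglia (BG) (van Albada and Robinson, 2009). Simulations indicate that the second route can control seizures generated by the first (Chen et al., 2014).

Müller et al. (2017) brought the two disorders into one framework by representing the BG as a single population wired in parallel with the TRN. They first gave both populations the same parameters, so that the two loop gains simply add. They then gave the BG shorter delays and faster responses, and found resonances at frequencies between those of the separate loops. Their analysis was linear, and they left the nonlinear system open. This raises a basic question about their framework. Do two parallel inhibitory loops behave as one loop of intermediate timing, or can they do something that no single loop can?

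A single loop is strongly constrained. A ring of monotone elements obeys a Poincaré–Bendixson theorem, with or without delays (Mallet-Paret and Smith, 1990; Mallet-Paret and Sell, 1996). Proofs of chaos for a scalar equation with one constant delay therefore use nonmonotone feedback, from the constructions of an der Heiden and Walther (1983) to the computer-assisted treatment of the Mackey–Glass equation by Hénot et al. (2026). The closest work on several loops is numerical. Glass and Malta (1990) found chaos with multiple delayed negative feedback loops, and Bastos de Figueiredo et al. (2002) found it with two. We know of no earlier proof for two parallel monotone pathways with constant delays, or of a criterion stating how different the pathways must be.

Our aim is to provide such a criterion for the CTBG model, with its logistic response and second-order filters. We prove that any difference in loop delay or in slowest decay rate permits chaos, for suitable connection strengths and thresholds. The delays and rates are prescribed in advance and are never adjusted. Three ideas in the proof come from earlier work: approximation by step responses (an der Heiden and Walther, 1983), amplification when a signal barely reaches a threshold (Nordmark, 1991), and topological construction of symbolic dynamics (Lani-Wayda and Srzednicki, 2002; Zgliczyński and Gidea, 2004).

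Section 2 describes the model and states the theorem. Section 3 treats equal timing, which reduces to the known theory of a single loop. Section 4 constructs the chaotic solutions, and Section 5 discusses the results and their limitations.

## 2. Neural field theory

### 2.1. Model

The populations are the cortical excitatory and inhibitory neurons $E$ and $I$, the TRN $R$, the BG $B$, and the SRN $S$. For $a=E,R,B,S$, the spatially uniform potentials and firing rates satisfy

$$
\Big(1+\frac1{\alpha_a}\frac{d}{dt}\Big)\Big(1+\frac1{\beta_a}\frac{d}{dt}\Big)V_a(t)=\sum_b\nu_{ab}\,\phi_b(t-\tau_{ab}), \tag{1}
$$

$$
Q_a=Q_a^{\max}\,\Sigma\Big(\frac{V_a-\theta_a}{\sigma'}\Big),\qquad \Sigma(y)=\frac1{1+e^{-y}}. \tag{2}
$$

The fields are $\phi_a=Q_a$ for $a=R,B,S$, together with $\phi_I=Q_E$ and $(1+\gamma_E^{-1}d/dt)^2\phi_E=Q_E$. The input $\phi_N$ is constant. The strengths $\nu_{EI},\nu_{SR},\nu_{SB}$ are negative, and $\nu_{EE},\nu_{ES},\nu_{RE},\nu_{RS},\nu_{BE},\nu_{BS},\nu_{SE},\nu_{SN}$ are positive.

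The *timing* consists of the rates $0<\alpha_a\le\beta_a$ and $\gamma_E>0$ and the delays $\tau_{ab}\ge0$. The *couplings* are the strengths $\nu_{ab}$, with the stated signs, and the thresholds $\theta_a>0$. The positive constants $\sigma'$, $Q_a^{\max}$ and $\phi_N$ are arbitrary and fixed.

Let $L_a(t)$ be the causal impulse response of the operator in Eq. (1), and $\Gamma(t)$ that of the operator for $\phi_E$. A solution that is defined and bounded on $\mathbb R$ is called *complete*. It satisfies

$$
V_a=\sum_b\nu_{ab}\,L_a*\phi_b(\cdot-\tau_{ab}). \tag{3}
$$

The complete solutions form a compact set under locally uniform convergence. By *entropy* we mean the topological entropy of time translation on this set. A solution is *recurrent* if it belongs to its own $\omega$-limit set.

### 2.2. Parallel circuits

The model contains two pairs of parallel inhibitory loops. Each pair defines a circuit in which all connections other than those listed below are removed.

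- The *thalamic circuit* consists of the $SRS$ and $SBS$ loops, which produce the sigma and beta resonances of Müller et al. (2017). It keeps $\nu_{RS},\nu_{BS},\nu_{SR},\nu_{SB},\nu_{SN}$.
- The *cortical circuit* consists of the $ESRE$ and $ESBE$ loops, which produce their delta/theta resonance. It keeps $\nu_{ES},\nu_{RE},\nu_{BE},\nu_{SR},\nu_{SB},\nu_{SN}$.

For $i=R,B$ we use the following notation.

| Quantity | Thalamic circuit | Cortical circuit |
|---|---|---|
| Afferent delay $d_i$ | $\tau_{iS}$ | $\tau_{iE}+\tau_{ES}$ |
| Loop delay $\tau_i$ | $\tau_{Si}+d_i$ | $\tau_{Si}+d_i$ |
| Pathway kernel $k_i$ | $L_i$ | $L_i*\Gamma*L_E$ |
| Slowest rate $\mu_i$ | $\alpha_i$ | $\min(\alpha_i,\gamma_E,\alpha_E)$ |

We also write $k_S=L_S$, $\mu_S=\alpha_S$ and $s=\phi_S/Q_S^{\max}$.

### 2.3. Main result

**Definition.** The system has a *burst horseshoe* if there are $\eta,C_0>0$ and compact intervals $J_0,J_1\subset(C_0+\eta,\infty)$, more than $4\eta$ apart, with the following property. For every $\omega\in\{0,1\}^{\mathbb Z}$ there are a complete solution and times $t_j$ such that, for all $j\in\mathbb Z$,

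$$
t_{j+1}-t_j\in J_{\omega_j},\qquad s(t_j+\eta)\ge\tfrac34,\qquad s\le\tfrac14\ \text{ on }[t_j+C_0,\ t_{j+1}-\eta]. \tag{4}
$$

If $\omega$ is periodic, the solution can be chosen periodic.

**Lemma 1.** *A burst horseshoe implies positive entropy.*

*Proof.* Let $D=\max(J_0\cup J_1)$. Take two solutions satisfying (4) with $t_0=t_0'=0$, and suppose that $|s-s'|<1/2$ on $[0,nD+\eta]$. We claim that $|t_j-t_j'|\le2\eta$ for $0\le j\le n$. If this holds for some $j<n$ and, say, $t'_{j+1}>t_{j+1}+2\eta$, then $s\ge3/4$ and $s'\le1/4$ at time $t_{j+1}+\eta$. This contradiction proves the claim by induction.

Corresponding intervals thus differ by at most $4\eta$, so $\omega_j=\omega'_j$ for $0\le j<n$. There are therefore $2^n$ solutions that are pairwise separated on $[0,nD+\eta]$, and the entropy is at least $(\log2)/D$. ∎

**Theorem.** *Fix any timing and either circuit.*

*(a) If $\tau_R=\tau_B$, $\alpha_R=\alpha_B$ and $\beta_R=\beta_B$, then for all couplings every recurrent complete solution of the circuit is constant or periodic, and the entropy is zero.*

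*(b) If $\tau_R\ne\tau_B$ or $\mu_R\ne\mu_B$, then the circuit has a burst horseshoe for a nonempty open set of couplings. The full CTBG model with this timing also has a burst horseshoe for a nonempty open set of couplings, with all its connections present.*

Müller et al. (2017) take $\beta_a=4\alpha_a$ for every population. Their convention is covered by the following immediate consequence.

**Corollary.** *Suppose that $\beta_R/\alpha_R=\beta_B/\alpha_B$. Then the thalamic circuit has zero entropy for all couplings if and only if $\tau_R=\tau_B$ and $\alpha_R=\alpha_B$. If $L_R=L_B$, then either circuit has zero entropy for all couplings if and only if $\tau_R=\tau_B$.*

### 2.4. Response kernels

Each of $k_S,k_R,k_B$ is a convolution of at least two densities of the form $\alpha e^{-\alpha t}1_{t>0}$. Let $k$ be such a kernel, $\mu$ its smallest rate, and $K(t)=\int_{-\infty}^tk$. We use three properties.

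**(K1)** The kernel is Lipschitz, vanishes for $t\le0$, and has integral one. For $t>0$ it is a positive exponential polynomial, asymptotic to a positive multiple of $t^je^{-\mu t}$, where $j+1$ is the multiplicity of $\mu$. In particular $K(t)=O(t^2)$, and $k*f$ is $C^1$ for bounded $f$.

**(K2)** The function $k'/k$ decreases strictly to $-\mu$ on $(0,\infty)$. Indeed, convolution preserves log-concavity, and $k'/k$ is analytic and nonconstant. Hence, for $r>0$, the ratio $k(t-r)/k(t)$ increases strictly from $0$ to $e^{\mu r}$ on $t\ge r$.

**(K3)** Fix $C>0$ and $C'\in\mathbb R$. The ratio $k(t-r)/k(t)$, defined as $e^{\mu r}$ at $t=\infty$, is continuous on $t\in[C,\infty]$, $r\le C'$. By (K1) it is bounded there by a constant times $e^{\mu r/2}$. These functions of $r$ therefore form a compact subset of $L^1(-\infty,C')$.

## 3. Symmetric circuits

We use the following form of the Poincaré–Bendixson theorem. Consider a ring

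$$
\dot y_i(t)=\lambda_i\big[-y_i(t)+g_i(y_{i-1}(t-r_i))\big],\qquad i\in\mathbb Z/n\mathbb Z, \tag{5}
$$

where $\lambda_i>0$, $r_i\ge0$, and each $g_i$ is smooth with nowhere vanishing derivative. The $\omega$-limit set of a bounded solution either is a single periodic orbit or consists of solutions whose own limit sets contain only equilibria. This is due to Mallet-Paret and Smith (1990) when all delays vanish, and to Mallet-Paret and Sell (1996, Theorem 2.1) otherwise.

*Proof of part (a).* By Eq. (3), along a complete solution $V_R(t+d_R)$ and $V_B(t+d_B)$ are fixed positive multiples of one function $y(t)$. The total input to the SRN is therefore $g(y(t-\tau_R))$, where $g$ is a constant plus two decreasing logistic functions. Factoring each second-order operator into first-order stages gives a ring (5), with four stages in the thalamic circuit and eight in the cortical circuit.

A recurrent solution lies in its own $\omega$-limit set, so it is periodic or constant. By Poincaré recurrence, every ergodic invariant probability measure is carried by such an orbit. The variational principle then gives zero entropy. ∎

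## 4. General circuits

We now prove part (b). Rename the populations $R,B$ as $1,2$, in such an order that

$$
\tau_2>\tau_1,\qquad\text{or}\qquad \tau_2=\tau_1\ \text{ and }\ \mu_2<\mu_1. \tag{6}
$$

In the construction, pathway 1 ends each burst of the SRN. Pathway 2 has a very low threshold relative to its input, and stays active for almost all of the silence that follows. During that silence the inhibition from pathway 1 and the input to pathway 2 both decay toward thresholds. If the second arrives first, pathway 2 pauses, and the resulting disinhibition changes the next burst. We show that under (6) the outcome of the following race can depend nonmonotonically on the size of this pause.

### 4.1. Relay form

Define

$$
p(t)=\frac{\phi_1(t+d_1)}{Q_1^{\max}},\qquad q(t)=1-\frac{\phi_2(t+d_2)}{Q_2^{\max}},
$$

so that $q$ measures the pause in pathway 2. For a constant $h>0$, put

$$
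u=k_1*s,\qquad w=k_2*s,\qquad v=k_S*\big[p(\cdot-\tau_1)-h\,q(\cdot-\tau_2)\big]. \tag{7}
$$

Let $H$ be the unit step. Given $\rho>0$, we write $y\simeq H(\zeta)$ if $y\ge1-\rho$ whenever $\zeta\ge\rho$, and $y\le\rho$ whenever $\zeta\le-\rho$. We will arrange that

$$
s\simeq H(\epsilon-v),\qquad p\simeq H(u-\vartheta),\qquad q\simeq H(\epsilon'-w). \tag{8}
$$

A *past* is a choice of measurable rates $\phi_S,\phi_1,\phi_2$, each between zero and its maximum, for all times up to a given instant. A *continuation* extends it by solving Eqs. (2) and (3) after that instant. The cortical variables are required to satisfy their equations at all times. Pasts carry the weak-* topology of $L^\infty$.

**Lemma 2.** *Let $\vartheta,h,\epsilon,\epsilon',\rho>0$. Both for the circuit and for the full model, there is a nonempty open set of couplings with the following properties. Every past has a unique continuation. Convergence of pasts implies pointwise convergence of the continued parts. Each of $s,p,q$ satisfies (8) after the end of its prescribed part.*

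*Proof.* Choose $\lambda>0$ with $\Sigma(-\lambda\rho/2)\le\rho$. In the thalamic circuit set

$$
\nu_{1S}Q_S^{\max}=\nu_{2S}Q_S^{\max}=\lambda\sigma',\qquad \theta_1=\lambda\sigma'\vartheta,\qquad\theta_2=\lambda\sigma'\epsilon',
$$

$$
\nu_{S1}Q_1^{\max}=-\lambda\sigma',\qquad \nu_{S2}Q_2^{\max}=-\lambda\sigma'h,\qquad \nu_{SN}\phi_N=\theta_S+\lambda\sigma'(h+\epsilon).
$$

Then $s=\Sigma(\lambda(\epsilon-v))$, $p=\Sigma(\lambda(u-\vartheta))$ and $q=\Sigma(\lambda(\epsilon'-w))$. These imply (8), even if errors of size at most $\rho/2$ are added to $u,v,w$.

In the cortical circuit, fix $\theta_E$ and put $\nu_{ES}Q_S^{\max}=\delta\sigma'$. Uniformly in $s$,

$$
\phi_E=c_1+c_2\delta\,\Gamma*L_E*s(\cdot-\tau_{ES})+O(\delta^2),
$$

with constants $c_1,c_2>0$. Take $\nu_{iE}=\lambda\sigma'/(c_2\delta)$, add $c_1\nu_{iE}$ to the above $\theta_i$, and keep the connections into $S$. The same formulas hold with errors $O(\delta)$ in $u$ and $w$. Fix $\delta$ so that these errors are below $\rho/4$.

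All rates are bounded. Small changes of the couplings, and sufficiently weak additional connections, therefore keep the errors below $\rho/2$.

When $\nu_{EE}$ and $\nu_{EI}$ are small or absent, the contraction principle determines the cortical past from that of $\phi_S$. The continuation then solves a Volterra system with bounded Lipschitz nonlinearities. In both steps the Picard iterates converge at a rate independent of the past. Each iterate depends continuously on the past because the kernels are integrable, and hence so does the limit. ∎

### 4.2. Isolated bursts

We next describe the burst that occurs in the limit $\epsilon,\epsilon'\to0$. It starts from rest at time zero, and $hq$ is replaced by an impulse of mass $m\ge0$ at that time.

For $\vartheta\in(0,1)$, define $t_{\rm on}$ by $K_1(t_{\rm on})=\vartheta$. Inhibition first reaches the SRN at $T_0=t_{\rm on}+\tau_1>0$. Set

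$$
Y(t)=K_S(t-T_0)-m\,k_S(t-\tau_2),\qquad \Omega=[0,T_0]\cup\{t>T_0:Y(t)<0\}. \tag{9}
$$

The function $Y$ is positive on $(T_0,\tau_2]$ if that interval is nonempty. Beyond $\max(T_0,\tau_2)$ it is an exponential polynomial tending to one. Thus it has finitely many zeros in $(T_0,\infty)$, and $\Omega$ is bounded. Put $u_m=k_1*1_\Omega$ and $w_m=k_2*1_\Omega$. Since $u_m=K_1$ on $[0,T_0]$, it crosses $\vartheta$ at $t_{\rm on}$ with positive slope.

We call $(\vartheta,m)$ *regular* if there is a time $t_{\rm off}>t_{\rm on}$ with two properties.

**(R1)** $u_m>\vartheta$ on $(t_{\rm on},t_{\rm off})$, $u_m<\vartheta$ on $(t_{\rm off},\infty)$, and $u_m'(t_{\rm off})<0$.

**(R2)** The function $v_m=k_S*1_{[T_0,\,t_{\rm off}+\tau_1]}-m\,k_S(\cdot-\tau_2)$ satisfies $v_m/k_S>0$ on $[t_{\rm off}+\tau_1,\infty]$, including the limit at infinity.

We have $v_m=Y$ up to time $t_{\rm off}+\tau_1$, and $v_m\le Y$ afterwards. So (R2) implies that $\Omega\subset[0,t_{\rm off}+\tau_1)$. The amplitudes of the two decaying signals are

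$$
A_S=\lim_{t\to\infty}\frac{v_m}{k_S}=\frac{e^{\mu_S(t_{\rm off}+\tau_1)}-e^{\mu_ST_0}}{\mu_S}-m\,e^{\mu_S\tau_2},\qquad
A_2=\lim_{t\to\infty}\frac{w_m}{k_2}=\int_\Omega e^{\mu_2t}\,dt. \tag{10}
$$

The race between them is governed by the *margin*

$$
F(\vartheta,m)=\frac{\log A_S}{\mu_S}-\frac{\log A_2}{\mu_2}. \tag{11}
$$

**Lemma 3.** *The regular pairs form a relatively open subset of $(0,1)\times[0,\infty)$. On this set $1_\Omega\in L^1$, $t_{\rm off}$, $A_S$, $A_2$ and $F$ are continuous. Every pair with $T_0\ge\tau_2$ is regular.*

*Proof.* The sets $\Omega$ are locally uniformly bounded, and $Y$ has finitely many zeros after $T_0$. Hence $1_\Omega$ is continuous in $L^1$, and $u_m,u_m'$ are continuous in the supremum norm. Both crossings in (R1) are transversal and $u_m(\infty)=0$, so (R1) persists and $t_{\rm off}$ is continuous. By (K3), $v_m/k_S$ is jointly continuous up to $t=\infty$. Thus (R2) persists, and the remaining continuity statements follow from (10).

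Now let $T_0\ge\tau_2$. For $T>T_0$ define

$$
m(T)=\frac{K_S(T-T_0)}{k_S(T-\tau_2)}=\int_{T_0}^\infty\frac{k_S(T-r)}{k_S(T-\tau_2)}\,dr. \tag{12}
$$

By (K1) and (K2), this increases strictly from $0$ to $\infty$. Set $m(T_0)=0$. Up to an endpoint, $\Omega=[0,T]$ when $m=m(T)$. Therefore

$$
u_m(t)=K_1(t)-K_1(t-T). \tag{13}
$$

By (K2), the derivative of (13) has exactly one zero in $t>0$. That zero lies after $T$, and the sign changes there from positive to negative. This gives (R1), with $t_{\rm off}>T$.

Again by (K2), $v_m(t)/k_S(t-\tau_2)$ increases strictly for $t>T_0$. It tends to zero as $t\downarrow T$, which gives (R2). ∎

### 4.3. Nonmonotonicity of the margin

This is the step that uses the difference in timing.

**Lemma 4.** *Under (6), there are $\vartheta\in(0,1)$ and $m_*>0$ such that $(\vartheta,m)$ is regular for all $m\in[0,m_*]$ and $F(\vartheta,\cdot)$ is not monotone on that interval.*

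*Proof.* Let $\Theta=\{\vartheta:T_0\ge\tau_2\}$. This is an interval with right endpoint $1$. For $\vartheta\in\Theta$ we use $T$ in place of $m$, by Eq. (12).

*Step 1: $F(\vartheta,\cdot)$ is nonconstant for every $\vartheta\in\Theta$.* Consider the function (13) for all $T>0$. Its maximum over $t$ is continuous and strictly increasing in $T$, and tends to zero with $T$. It therefore equals $\vartheta$ at a unique $T_c\in(0,T_0)$. For $T>T_c$, the larger root $t_{\rm off}(T)$ of $K_1(t)-K_1(t-T)=\vartheta$ is analytic, with

$$
t_{\rm off}'(T)=\Big[1-\frac{k_1(t_{\rm off})}{k_1(t_{\rm off}-T)}\Big]^{-1}>1. \tag{14}
$$

As $T\downarrow T_c$, this root tends to the point where the maximum is attained. So $t_{\rm off}$ stays bounded, while $t_{\rm off}'\to\infty$.

If $F$ were constant, Eqs. (10) and (11) would give

$$
\mu_Se^{\mu_S\tau_2}m(T)=e^{\mu_S(t_{\rm off}(T)+\tau_1)}-e^{\mu_ST_0}-\text{const}\cdot(e^{\mu_2T}-1)^{\mu_S/\mu_2} \tag{15}
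$$

for $T>T_0$. The function $m(T)$ is a quotient of exponential polynomials, so it extends meromorphically to $\mathbb C$. For this extension, (15) holds on $(T_c,\infty)$ by analytic continuation. The right side is bounded as $T\downarrow T_c$. Hence the left side has no pole at $T_c$, and its derivative is bounded there. The derivative of the right side is unbounded, which is a contradiction.

*Step 2: $F$ initially increases when $\vartheta$ is near $1$.* If $T_0>\tau_2$, then $m'(T_0)=0$. Consequently

$$
\kappa:=\frac{dF}{dT}\Big|_{T=T_0}=\frac{t_{\rm off}'}{1-e^{-\mu_S(t_{\rm off}-t_{\rm on})}}-\frac1{1-e^{-\mu_2T_0}}. \tag{16}
$$

As $\vartheta\to1$ we have $T_0\to\infty$. Equation (13) gives $\vartheta\le1-K_1(t_{\rm off}-T_0)$, so $t_{\rm off}-T_0\to0$ and $t_{\rm off}-t_{\rm on}\to\tau_1$. Eventually $\mu_S(t_{\rm off}-t_{\rm on})<\mu_2T_0$, and then $\kappa>0$ by (14).

*Step 3: connectedness.* If $F(\vartheta,\cdot)$ fails to be monotone for some $\vartheta\in\Theta$, the lemma is proved. Suppose instead that it is always monotone. The values of $\vartheta$ for which it is nondecreasing form a closed subset of $\Theta$, as do those for which it is nonincreasing. These sets cover $\Theta$, and they are disjoint by Step 1. By Step 2 and connectedness, $F(\vartheta,\cdot)$ is nondecreasing for every $\vartheta\in\Theta$.

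*Step 4: equal delays.* Suppose that $\tau_1=\tau_2$ and $\mu_2<\mu_1$. Then $\Theta=(0,1)$, and (16) applies throughout. Let $\vartheta\to0$ with $m=0$, so that $T_0\to\tau_1$. We have $\vartheta=K_1(t_{\rm on})=o(T_0)$, whereas $u_0(t)/T_0$ stays bounded away from zero for each fixed $t>\tau_1$. Hence $t_{\rm off}\to\infty$. By (K2),

$$
\frac{k_1(t_{\rm off})}{k_1(t_{\rm off}-T_0)}=e^{-(\mu_1+o(1))T_0},\qquad\text{so}\qquad
\kappa=\frac{1+o(1)}{1-e^{-\mu_1T_0}}-\frac1{1-e^{-\mu_2T_0}}.
$$

The ratio $(1-e^{-\mu_2T_0})/(1-e^{-\mu_1T_0})$ has a limit below one, also when $\tau_1=0$. So $\kappa<0$ for small $\vartheta$. This contradicts the supposition of Step 3 and proves the lemma in this case.

*Step 5: unequal delays.* If $\tau_2>\tau_1$, then $\Theta=[\vartheta_*,1)$ with $\vartheta_*=K_1(\tau_2-\tau_1)>0$. By Steps 1 and 3 there is $m_*$ with $F(\vartheta_*,m_*)>F(\vartheta_*,0)$. Take $\vartheta$ slightly below $\vartheta_*$. By Lemma 3, all pairs $(\vartheta,m)$ with $m\in[0,m_*]$ are regular, and $F(\vartheta,m_*)>F(\vartheta,0)$.

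Now $T_0<\tau_2$. Whenever $m\max k_S<K_S(\tau_2-T_0)$, Eq. (9) gives $\Omega=[0,T_0]$. In this range $t_{\rm off}$ and $A_2$ are constant, while $A_S$ decreases strictly. Thus $F(\vartheta,\cdot)$ first decreases and later exceeds its initial value. ∎

Fix this $\vartheta$ and $m_*$, and write $F(m)$ for $F(\vartheta,m)$. Since $F$ is not monotone, there are three points at which its middle value is strictly above, or strictly below, both outer values. By continuity we can choose a number $c$ and disjoint compact intervals $I_0<I_1$ in $(0,m_*]$ such that

$$
F-c\ \text{ has strictly opposite signs at the two ends of each } I_i. \tag{17}
$$

Let $Z_i=\{m\in I_i:F(m)=c\}$ and $\ell(m)=\mu_S^{-1}\log A_S(m)$. The sets $Z_i$ are compact and nonempty, and we claim that

$$
\max_{Z_0}\ell<\min_{Z_1}\ell. \tag{18}
$$

Take $m\in Z_0$ and $m'\in Z_1$. Since $m<m'$, Eq. (9) gives $\Omega(m)\subset\Omega(m')$. If these sets agreed almost everywhere, then $t_{\rm off}$ and $A_2$ would agree while $A_S$ would differ, contrary to $F(m)=F(m')$. So $A_2(m)<A_2(m')$, and Eq. (11) gives $\ell(m)<\ell(m')$.

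### 4.4. Return map

Fix $C$ larger than $t_{\rm off}+\tau_1$ for all $m\in[0,m_*]$. With time measured in a fixed unit, let $\Lambda$ be large and set

$$
\epsilon=k_S(\Lambda),\qquad \epsilon'=k_2(\Lambda+c),\qquad h=\epsilon^{-2},\qquad\rho=\epsilon\epsilon'/h. \tag{19}
$$

As $\Lambda\to\infty$, we have $\rho=o(\epsilon')$, $h\rho=o(\epsilon)$ and $h\rho\Lambda\to0$. Couplings are *admissible* if they have the properties of Lemma 2 for these constants.

Let $\mathcal K$ be the compact convex set of pasts ending at the instant $C+\max(d_1,d_2)$. A past $z=(s,p,q)$ prescribes its components up to three fixed times $C_s,C_p,C_q\ge C$. Extending the components by zero and inserting them in Eq. (7) defines the *tails* $u^0,v^0,w^0$ of $z$. Put

$$
\Delta(z,m)=\sup_{t\ge C}\Big(\frac{|u^0-u_m|}{k_1}+\frac{|v^0-v_m|}{k_S}+\frac{|w^0-w_m|}{k_2}\Big).
$$

This is convex in $z$. By (K3) and Lemma 3, it is jointly continuous for fixed $\Lambda$, and its modulus of continuity in $m$ is independent of $z$ and $\Lambda$. The past

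$$
z_m=\big(1_\Omega,\ 1_{[t_{\rm on},t_{\rm off}]},\ 1_{[-m/h,\,0]}\big)
$$

depends continuously on $m$, and $\Delta(z_m,m)\to0$ uniformly on $[0,m_*]$ as $\Lambda\to\infty$.

Let $\mathcal N$ be the set of pasts with $\Delta(z,m)\le\gamma$ for some $m\in[0,m_*]$. We take $\gamma>0$ small and independent of $\Lambda$. By (R1), (R2) and compactness, there is then a constant $c_0>0$ such that on $\mathcal N$, for $t\ge C$,

$$
u^0\le\vartheta-c_0,\qquad c_0\le v^0/k_S\le c_0^{-1},\qquad c_0\le w^0/k_2\le c_0^{-1}. \tag{20}
$$

For $z\in\mathcal N$ let $A_S(z)=\lim v^0/k_S$ and $A_2(z)=\lim w^0/k_2$ as $t\to\infty$, and define

$$
t^*(z)=\Lambda+\frac{\log A_S(z)}{\mu_S},\qquad x(z)=\frac{\log A_S(z)}{\mu_S}-\frac{\log A_2(z)}{\mu_2}-c .
$$

Both $t^*-\Lambda$ and $x$ are bounded independently of $\Lambda$. Continue $z$ with admissible couplings and move the time origin to $t^*(z)$. This gives a new past $P(z)\in\mathcal K$. The mass of the intervening pause is

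$$
M(z)=h\int_{C_q}^{t^*(z)+C_q}q(t)\,dt .
$$

By Lemma 2, $P$ and $M$ are continuous on $\mathcal N$.

**Lemma 5.** *Consider a sequence with $\Lambda\to\infty$, with any admissible couplings and any pasts $z\in\mathcal N$. Suppose that $x(z)\to\bar x$ and $M(z)\to m\in[0,\infty]$.*

*(i) If $\bar x<0$, then $m=0$.*

*(ii) If $\bar x>0$, then $m=\infty$.*

*(iii) If $m\le m_*$, then $\Delta(P(z),m)\to0$. Moreover, for each $\eta\in(0,T_0/3)$, eventually $s\le\rho$ on $(C_s,t^*-\eta]$ and $s(t^*+\eta)\ge1-\rho$.*

*Proof.* Measure time from $t^*$. The phrase "up to time $t$" refers to the period from the end of the prescribed past until $t$. Inequalities are asserted for fixed small $\eta>0$ and all sufficiently late terms of the sequence.

*Step 1: the tails.* From a fixed time after the end of the past, $v^0$ and $w^0$ solve the homogeneous equations of their filters. By (20), they range over bounded subsets of the corresponding finite-dimensional solution spaces. Their asymptotics are therefore uniform in $z$, and (K1) gives

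$$
v^0(t)/\epsilon\to e^{-\mu_St},\qquad w^0(t)/\epsilon'\to e^{-\mu_2(t+\bar x)}, \tag{21}
$$

locally uniformly, together with first derivatives. Also $u^0\to0$ locally uniformly. By (20) and the unimodality of the kernels, both ratios in (21) exceed $2$ up to a fixed, sufficiently negative time. Since $w\ge w^0$, relation (8) gives

$$
q\le\rho\quad\text{up to time }-\bar x-\eta. \tag{22}
$$

*Step 2: proof of (ii).* Let $\bar x>0$. Let $r_1<r_2$ be the times near $-\bar x$ at which $w^0=\epsilon'+\rho$ and $w^0=\epsilon'-2\rho$. By (21),

$$
r_2-r_1=O(\rho/\epsilon')=O(\epsilon/h).
$$

Up to $r_1$ we have $q\le\rho$, and hence $v\ge v^0-h\rho>\epsilon+\rho$.

Let $r_3\in(r_1,-\bar x/2]$ be the largest time in this range up to which $v\ge\epsilon+\rho$. Up to $r_3$ we have $s\le\rho$, so $w\le w^0+\rho$. It follows that $q\ge1-\rho$ whenever $r_2\le t\le r_3$. If $r_3<-\bar x/2$, then

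$$
\epsilon+\rho=v(r_3)\ge\big(e^{\mu_S\bar x/2}-o(1)\big)\epsilon-hK_S(r_3-r_1).
$$

Since $K_S(t)=O(t^2)$, this gives $r_3-r_1\ge c'\sqrt{\epsilon/h}$ for a constant $c'>0$. The same bound clearly holds if $r_3=-\bar x/2$. Therefore

$$
M\ge(1-\rho)\,h\,(r_3-r_2)\ge(1-\rho)\big(c'\epsilon^{-1/2}-O(\epsilon)\big)\to\infty .
$$

*Step 3: onset of the burst and proof of (i).* Let $\bar x\le0$. We apply (8) four times.

1. By (22), $v\ge v^0-h\rho\ge\epsilon+\rho$ up to $-\eta$. Hence $s\le\rho$ up to $-\eta$.
2. Consequently $u(t)\le u^0(t)+\rho+K_1(t+\eta)$. By (20) and $u^0\to0$, we obtain $p\le\rho$ up to $t_{\rm on}-2\eta$.
3. Since $q\ge0$, we have $v\le v^0+\rho\le\epsilon-\rho$ on $[\eta,T_0-2\eta]$. Hence $s\ge1-\rho$ there.
4. For any fixed $C'$, the function $w$ is then bounded away from zero on $[2\eta,C']$. Hence $q\le\rho$ there.

Thus the part of $M$ coming from outside $[-\eta,2\eta]$ is $O(h\rho\Lambda)$, which tends to zero. If $\bar x<0$, take $3\eta<-\bar x$. Then (22) also covers $[-\eta,2\eta]$, and $M\to0$.

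*Step 4: the limiting burst.* Let $m\le m_*$. By (ii), $\bar x\le0$. Step 3 then gives the assertions about $s$ in (iii), and shows that the continued part of $hq$ converges to an impulse of mass $m$ at zero.

Take any subsequence along which $s\to\bar s$ and $p\to\bar p$ weak-*. Then $u$ and $v$ converge locally uniformly to

$$
\bar u=k_1*\bar s,\qquad \bar v=k_S*\bar p(\cdot-\tau_1)-m\,k_S(\cdot-\tau_2).
$$

By (8), $\bar p=H(\bar u-\vartheta)$ almost everywhere on $\{\bar u\ne\vartheta\}$, and $\bar s=H(-\bar v)$ almost everywhere on $\{\bar v\ne0\}$. By Step 3, $\bar s=0$ before time zero, $\bar s=1$ on $(0,T_0)$, and $\bar p=0$ before $t_{\rm on}$.

The $C^1$ function $\bar u$ crosses $\vartheta$ at $t_{\rm on}$ with positive slope. Let $t'\le\infty$ be its first return to $\vartheta$. Then $\bar p=1$ on $(t_{\rm on},t')$. On $(-\infty,t'+\tau_1]$ we obtain in turn $\bar v=Y$, $\bar s=1_\Omega$ and $\bar u=u_m$. By (R1), $t'=t_{\rm off}$ and $\bar u'(t_{\rm off})<0$.

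Let $t''\le\infty$ be the next return. Then $\bar p=0$ on $(t_{\rm off},t'')$. On $(-\infty,t''+\tau_1]$ we obtain $\bar v=v_m$, then $\bar s=1_\Omega$ by (R2), and then $\bar u=u_m$. By (R1), $t''=\infty$. Every subsequential limit is therefore

$$
\bar s=1_\Omega,\qquad\bar p=1_{[t_{\rm on},t_{\rm off}]}.
$$

*Step 5: the new tails.* Each tail of $P(z)$ is the old tail plus the contribution of the continuation. For the corresponding kernel $k$, the old tail is $O(k(t^*+t))$. By (K3), this is $o(k(t))$ uniformly for $t\ge C$.

After division by $k(t)$, the new contributions of $s$ and $p$ are integrals against the compact family in (K3). They therefore converge uniformly for $t\ge C$. The contribution of $hq$ from outside $[-\eta,2\eta]$ is $O(h\rho)$. The contribution from inside approaches that of the impulse, uniformly for $t\ge C$, by the continuity in (K3) and because $\eta$ is arbitrary. Hence $\Delta(P(z),m)\to0$. ∎

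### 4.5. Burst sequences

*Proof of part (b).* We choose the constants in the order $\eta,\xi,\gamma,\Lambda$. Let $\eta\in(0,T_0/3)$ be less than one sixth of the gap in (18), and set

$$
J_i=\Lambda+\Big[\min_{Z_i}\ell-\eta,\ \max_{Z_i}\ell+\eta\Big].
$$

These intervals are more than $4\eta$ apart.

Choose $\xi>0$ so that $|F-c|>2\xi$ at the ends of $I_0$ and $I_1$. By compactness we may also require that $\ell(m)$ is within $\eta/2$ of $\ell(Z_i)$ whenever $m\in I_i$ and $|F(m)-c|\le2\xi$. Next choose $\gamma$ so small that (20) holds and $\Delta(z,m)\le\gamma$ implies

$$
|x(z)-(F(m)-c)|\le\xi,\qquad |t^*(z)-\Lambda-\ell(m)|\le\eta/2. \tag{23}
$$

For all sufficiently large $\Lambda$, the following hold for all admissible couplings and all $z\in\mathcal N$.

**(P1)** If $x(z)\le-\xi$, then $M(z)<\min I_0$.

**(P2)** If $x(z)\ge\xi$, then $M(z)>m_*$.

**(P3)** If $M(z)\le m_*$, then $\Delta(P(z),M(z))\le\gamma/2$. In addition, $s\le1/4$ on $(C_s,t^*-\eta]$ and $s(t^*+\eta)\ge3/4$.

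Indeed, a sequence of counterexamples would have a subsequence contradicting Lemma 5. Fix such a $\Lambda$, also large enough that $\Delta(z_m,m)\le\gamma$ for all $m\in[0,m_*]$ and $\min J_0>C_s+\eta$. Fix any admissible couplings.

Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to one on $[0,\gamma/2]$ and to zero on $[\gamma,\infty)$. Define

$$
\mathcal R(z,m)=\chi(\Delta(z,m))\,z+\big[1-\chi(\Delta(z,m))\big]z_m .
$$

This map is continuous, and $\Delta(\mathcal R(z,m),m)\le\gamma$ by convexity.

Given $\omega\in\{0,1\}^{\mathbb Z}$, consider the compact convex set $\prod_{j\in\mathbb Z}(\mathcal K\times I_{\omega_j})$, with elements $(z^j,m_j)_{j\in\mathbb Z}$. Write $\tilde z^j=\mathcal R(z^j,m_j)$. Let $\pi_j$ be the nearest-point projection onto $I_{\omega_j}$, and let $e_j=\pm1$ be the sign of $F-c$ at the right end of that interval. The formulas

$$
z^{j+1}_{\rm new}=P(\tilde z^j),\qquad m_{j,\rm new}=\pi_j\big(m_j-e_j\,[M(\tilde z^j)-m_{j+1}]\big) \tag{24}
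$$

define a continuous self-map. By the Schauder–Tychonoff theorem it has a fixed point.

If $m_j$ were an endpoint of $I_{\omega_j}$, then (17), (23), (P1) and (P2) would show that (24) moves it strictly toward the other endpoint. So at the fixed point every $m_j$ is interior, which forces $M(\tilde z^j)=m_{j+1}$. By (P3), $\Delta(z^{j+1},m_{j+1})\le\gamma/2$, and therefore $\tilde z^{j+1}=z^{j+1}$. This holds for every $j$, so

$$
z^{j+1}=P(z^j),\qquad j\in\mathbb Z .
$$

Put $t_0=0$ and $t_{j+1}=t_j+t^*(z^j)$. Each past extends the preceding one by solving the model equations, and $t_j\to\pm\infty$ as $j\to\pm\infty$. The pasts therefore join into a complete solution.

Since $M(z^j)\in I_0\cup I_1$, properties (P1) and (P2) give $|x(z^j)|<\xi$. By (23), $|F(m_j)-c|<2\xi$, and hence $t^*(z^j)\in J_{\omega_j}$. Together with (P3), this proves (4) with $C_0=C_s$.

If $\omega$ has period $n$, restrict (24) to sequences of period $n$. These form an invariant compact convex set, and a fixed point in it gives a periodic solution. Finally, by Lemma 2 the admissible couplings contain a nonempty open set, both for the circuit and for the full model. ∎

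## 5. Discussion

We have studied the nonlinear dynamics of the parallel TRN and BG loops in the spatially uniform CTBG model. The findings are as follows.

(i) With equal loop delays and equal filters, either pair of loops reduces to one monotone loop. The circuit then has no chaotic solutions, however different the strengths and thresholds of the two populations are.

(ii) Any difference in loop delay or in slowest decay rate permits a burst horseshoe for an open set of couplings. This includes the thalamic circuit with $\alpha_R\ne\alpha_B$ and no delays, which is a six-dimensional ordinary differential equation.

(iii) For the thalamic circuit with a common ratio $\beta_a/\alpha_a$, these cases are exhaustive. Equal timing is then necessary and sufficient for the absence of chaos at all couplings.

(iv) The symmetric timing of Müller et al. (2017) falls under (i). Their asymmetric timing has $\alpha_R=45\ \mathrm{s}^{-1}$, $\alpha_B=90\ \mathrm{s}^{-1}$, and cortical loop delays of $80$ and $45$ ms. Both circuits then fall under (ii), and the five-population model with this timing is chaotic for suitable couplings.

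These results limit the practice of merging parallel pathways into an effective population. A single monotone loop has zero entropy, whatever its delays, rates and response functions. It therefore cannot reproduce, at all couplings, the relay activity of two pathways that are mismatched as in (ii). Small differences in timing alone do not justify such a reduction, and some restriction on the couplings is also required.

The results have several limitations. The construction makes the responses very steep and one pathway much stronger than the other, and it gives no estimate of the size of the open set of couplings. It does not establish chaos at the nominal connection strengths. It also does not show that typical initial states approach the chaotic set. Part (a) concerns the two circuits only, since the full model has further loops. Finally, the theorem leaves open the case in which the loop delays and the slowest rates agree but a faster rate differs.
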